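# Pricing of American options with many exercise dates using penalized comparisons of continuation values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuation values of an American option with $T$ exercise dates are estimated from $n$ independent paths of a Markov process. Kohler and Krzyżak proved an oracle inequality for general penalized function classes. Their estimate uses $nT$ paths, and their proof gives a constant that is exponential in $T$. We construct an estimate which uses one set of paths and satisfies a nonasymptotic oracle inequality with an absolute constant. For arbitrary bounded payoffs its squared error grows linearly in $T$, and this is optimal. If the one-step noise is of order $T^{-1/2}$, as it is for discretized diffusions, the statistical error grows only like $\log^2T$. This holds even if every date has its own nonconvex function class and no regularity in time is assumed. A minimax lower bound shows that the statistical term of the inequality is sharp, including its squared logarithm.

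*AMS classification:* Primary 91G60, 60G40; secondary 62G08, 62C20, 65C05.

*Key words and phrases:* American options, complexity penalties, minimax lower bounds, optimal stopping, oracle inequality, regression based Monte Carlo methods.

## 1 Introduction

An option which can be exercised at any time is usually priced by restricting exercise to a fine grid of dates. It is therefore important to know how many simulated paths are needed as the number of dates grows.

Let $X_0,\dots,X_T$ be an $\mathbb R^d$-valued Markov process and let $f_0,\dots,f_T$ be bounded discounted payoff functions. After an affine change of units we may and do assume $0\le f_t\le1$. The price is $V_0=\sup_\tau\mathbf E f_\tau(X_\tau)$, where $\tau$ runs through the stopping times. It equals $\mathbf Ev_0(X_0)$, where the values $v_t$ and the continuation values $q_t$ satisfy

$$q_T=0,\qquad v_t=\max\{f_t,q_t\},\qquad q_t(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\}.\tag{1}$$

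Longstaff and Schwartz (2001) and Tsitsiklis and Van Roy (2001) estimate $q_t$ by linear regression, backwards in time. Nonparametric versions were analyzed by Egloff (2005) and by Egloff, Kohler and Todorovic (2007). Theorem 1 of Kohler and Krzyżak (2009) treats penalized least squares over a general class $\mathcal H$ and states that

$$\int|\hat q_{n,t}-q_t|^2d\mathbf P_{X_t}=O_{\mathbf P}\Big(\delta_n+\max_{t\le s<T}\ \inf_{h\in\mathcal H,\,\|h\|_\infty\le\beta_n}\Big(pen^2(h)+\int|h-q_s|^2d\mathbf P_{X_s}\Big)\Big).\tag{2}$$

Here $\beta_n$ is a truncation level, $\delta_n$ is determined by an entropy integral, and $T$ is fixed. Each date uses $n$ new paths. Each step of the proof multiplies the error of the following date by a constant larger than one.

Zanger (2009, 2020) covers arbitrary sets of finite VC dimension, and the later paper allows a single set of paths and unbounded payoffs. These results also rest on backward induction. As far as we know, all such bounds for general nonconvex classes grow geometrically in $T$. Milder growth is known under additional structure: for linear spaces (Tsitsiklis and Van Roy (2001), Gobet and Lemor (2008)), and for kernel regression with inner simulations and source conditions (Della Vecchia and Filipović (2025)).

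Direct optimization over stopping rules avoids the induction (Belomestny (2011), Goel, Dann and Brunskill (2017), Bayer et al. (2021)). Its error is governed by the complexity of the whole family of rules, which is proportional to $T$ if each date has its own parameters. In reinforcement learning, small one-step variances are known to reduce the dependence on the horizon when transitions from a given state can be repeated (Azar, Munos and Kappen (2013), Xi and Xie (2026)). Independent paths do not offer such repetitions.

We describe the dependence on $T$ in terms of the one-step noise $\xi_s=v_{s+1}(X_{s+1})-q_s(X_s)$. Let $\sigma\in(0,1]$ be such that

$$\mathbf E\{e^{\lambda\xi_s}\mid X_s\}\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R,\ 0\le s<T).\tag{3}$$

By Hoeffding's lemma $\sigma=1$ is always admissible, so (3) is no restriction. For the diffusion models of Section 4, $\sigma^2$ is of order $1/T$.

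To illustrate the results, suppose that each $q_s$ belongs to its own known set of $e^H$ functions, $H\ge1$. Our estimate then has mean squared error at most an absolute constant times

$$\log^2(2/\sigma)\cdot(1+T\sigma^2)\cdot\frac Hn .$$

In general this is $TH/n$, which no estimate can improve. For $\sigma^2\asymp1/T$ it is $H\log^2T/n$, although there are $e^{TH}$ candidate sequences.

The estimate compares candidates in pairs. Selection by penalized tests goes back to Birgé (2006) and Baraud (2011). Van der Laan, Syrgkanis and Kallus (2026) test Bellman residuals against differences of candidates in policy evaluation. The new ingredient here is the choice of the test weights. They follow the difference of two candidates with a hysteresis that widens along a dyadic tree of dates. This yields a pathwise inequality in the spirit of Doob's upcrossing argument and of Acciaio et al. (2013), and it makes the weights on a coarse grid depend on few dates only. The dyadic decomposition itself is the one from the Rademacher–Menshov inequality.

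**1.1 Notation.** We write $x_+=\max\{x,0\}$ and $\|h\|_s^2=\int h^2d\mathbf P_{X_s}$. The data are $n$ independent copies of $(X_0,\dots,X_T)$, and $\mathbf P_n$ denotes the average of a function of the path over these copies. The size of a smallest $\epsilon$-cover of $\mathcal H$ in the empirical $L_2$ distance on $x_1,\dots,x_n$ is $\mathcal N_2(\epsilon,\mathcal H,x_1^n)$. The constants $c_1,c_2,\dots$ are positive and absolute. For uncountable classes we make the usual measurability assumptions.

**1.2 Outline of the paper.** Section 2 defines the estimate. Section 3 contains the oracle inequality, the lower bounds and some consequences. Diffusion models are treated in Section 4. The two theorems are proved in Section 5.

## 2 Definition of the estimate

Let $J\ge1$ be the integer with $2^{J-1}\le\sigma^{-2}<2^J$. For $j=1,\dots,J$ put

$$h_j=2^{J-j},\qquad \mathcal S_j=\{s\in\{0,\dots,T-1\}: h_j\text{ divides }s\}.$$

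These grids increase with $j$, and $\mathcal S_J$ contains all dates before $T$. With $M=|\mathcal S_1|$ we have

$$M\le1+2T\sigma^2,\qquad|\mathcal S_j|\le2^{j-1}M.\tag{4}$$

The *level* of a date $s$ is $j(s)=\min\{j:s\in\mathcal S_j\}$, and its *parent* is $\pi(s)=s-h_{j(s)}$. Set $\theta_s=j(s)/(2J)\le1/2$.

Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be sets of sequences $g=(g_0,\dots,g_{T-1})$ of measurable functions $g_s:\mathbb R^d\to[0,1]$. We always put $g_T=0$. Let $N_k(\mathcal S)$ be the number of different restrictions $(g_s)_{s\in\mathcal S}$ of sequences in $\mathcal G_k$. We require

$$\log N_k(\mathcal S_j)\le2^{j-1}k\quad(1\le j\le J),\qquad\log N_k(\{s\})\le Jk\quad(0\le s<T).\tag{5}$$

Thus the entropy may double whenever the grid is refined. The penalty is

$$pen^2(k)=J^2k/n\qquad(k>0).$$

Fix the date $t<T$ at which the continuation value is wanted. Given $b>0$ and real numbers $z_t,\dots,z_{T-1}$, we define weights as follows. Let $\phi(w)=w|w|/2+bw$. Put $w_s=0$ for all integers $s<t$, and for $s=t,\dots,T-1$ put

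$$w_s=\arg\min_{w\in\mathbb R}\{\Phi_s(w)-wz_s\},\qquad\Phi_s(w)=|\phi(w)|+\theta_s|\phi(w)-\phi(w_{\pi(s)})|.\tag{6}$$

The minimizer is unique (see Section 5.1). It is the point closest to $w_{\pi(s)}$ in the interval with endpoints $\operatorname{sgn}(z_s)\,(|z_s|/(1\pm\theta_s)-b)_+$.

A *candidate* is a pair $\gamma=(g,k)$ with $k\le n$ and $g\in\mathcal G_k$. By (5) there are finitely many candidates. For two candidates $\gamma=(g,k)$ and $\gamma'=(g',k')$, compute the weights (6) along each path from

$$z_s=\frac{g_s(X_s)-g'_s(X_s)}2,\qquad b^2=pen^2(k)+pen^2(k').$$

With $\bar g=(g+g')/2$ set

$$\Delta(\gamma,\gamma')=\mathbf P_n\sum_{s=t}^{T-1}w_s\Big(\bar g_s(X_s)-\max\{f_{s+1},\bar g_{s+1}\}(X_{s+1})\Big)+49\big(pen^2(k)-pen^2(k')\big).$$

The weights are odd in $z$, so $\Delta(\gamma',\gamma)=-\Delta(\gamma,\gamma')$. The estimate is

$$\hat q_{n,t}=\hat g_t,\qquad\text{where}\quad\hat\gamma=(\hat g,\hat k)=\arg\min_\gamma\max_{\gamma'}\Delta(\gamma,\gamma').\tag{7}$$

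Ties are broken in a fixed order, and $\hat q_{n,t}=0$ if there is no candidate.

If $t=T-1$ and $w_t$ is replaced by $z_t$, the first term of $\Delta$ is a quarter of the difference of the two empirical $L_2$ risks. In that case (7) is penalized least squares.

## 3 Theoretical results

### 3.1 Main result

**Theorem 1.** *Let $X_0,\dots,X_T$ be a Markov process, let $0\le f_s\le1$, and let (3) and (5) hold. Then for all $n$, all $T$ and all $t<T$*

$$\mathbf E\|\hat q_{n,t}-q_t\|_t^2\le c_1\inf_{k\ge1,\ g\in\mathcal G_k,\ a\ge0}\Big\{J^2\Big(\frac kn+a^2\Big)+\sum_{s=t}^{T-1}\big\|(|g_s-q_s|-a)_+\big\|_s^2\Big\}.\tag{8}$$

For $a=0$ the approximation error is $\sum_s\|g_s-q_s\|_s^2$. For $a=\max_s\|g_s-q_s\|_\infty$ the sum vanishes, so uniform errors are not added up over the dates. The estimate does not need to know $k$ or $a$.

The next theorem gives lower bounds. A *family of models* is a set of laws of Markov processes with common payoffs $0\le f_s\le1$ and a common starting point $x_0$, each satisfying (3). Its *minimax risk* is $\inf\sup\mathbf E|\hat q-q_0(x_0)|^2$. The infimum is over all estimates based on $n$ independent paths, and the supremum is over the family.

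**Theorem 2.** *Let $\sigma\in(0,1]$ and $T\sigma^2>2$.*

*a) Let $k\ge4T\sigma^2\log T$. For every sufficiently large $n$ there are a set $\mathcal G_k$ satisfying (5) and a family of models with $(q_0,\dots,q_{T-1})\in\mathcal G_k$ whose minimax risk is at least $c_2J^2k/n$.*

*b) Let $H\ge4J\log T$. For every sufficiently large $n$ there are sets $\mathcal F_s$ of at most $e^H$ functions and a family of models with $q_s\in\mathcal F_s$ for all $s$ whose minimax risk is at least $c_2J\,T\sigma^2H/n$.*

*c) Let $0<a\le\sigma/6$. For every $n$ there are two sequences and a family of models with minimax risk at least $c_2a^2$ such that, in each model, one sequence $g$ of the two satisfies*

$$\max_s\|g_s-q_s\|_\infty\le a\qquad\text{and}\qquad\max_s\|g_s-q_s\|_s^2\le4a^2/T.$$

By a), the term $J^2k/n$ in (8) is sharp up to an absolute constant. By c), the sum over the dates cannot be replaced by $o(T)$ times its largest term.

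### 3.2 Application to separate classes at each date

We measure complexity by code lengths, as in Barron (1991).

**Corollary 1.** *For each $s$ let $\mathcal F_s$ be a countable set of $[0,1]$-valued functions, and let $\sum_{h\in\mathcal F_s}e^{-\ell_s(h)}\le1$. Under (3), the sets $\mathcal G_k$ can be chosen such that*

$$\mathbf E\|\hat q_{n,t}-q_t\|_t^2\le c_1\inf_{g_s\in\mathcal F_s,\ a\ge0}\Big\{J^2\Big(\frac{M(1+\max_{s\ge t}\ell_s(g_s))}n+a^2\Big)+\sum_{s=t}^{T-1}\big\|(|g_s-q_s|-a)_+\big\|_s^2\Big\}.$$

**Proof.** Let $\mathcal G_k$ consist of all $g$ with $g_s=0$ for $s<t$, and with $g_s\in\mathcal F_s$ and $\ell_s(g_s)\le k/M$ for $s\ge t$. There are at most $e^{k/M}$ choices per date, so (4) implies (5). Now apply Theorem 1. □

### 3.3 Application to general classes with penalties

Let $\mathcal P_n$ be a finite parameter set. For $p\in\mathcal P_n$ let $\mathcal H_p$ be an arbitrary class of functions with penalties $pen_p^2(h)\ge0$. Write $\mathcal H_{p,\delta}$ for the set of truncations to $[0,1]$ of those $h\in\mathcal H_p$ with $pen_p^2(h)\le\delta$. The following is the counterpart of (2).

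**Corollary 2.** *There is an estimate based on $2n$ paths with the following property. For every Markov process, all payoffs $0\le f_s\le1$, and all $p\in\mathcal P_n$ and $\delta_n>0$ such that*

$$\log\mathcal N_2(\sqrt\delta,\mathcal H_{p,\delta},x_1^{2n})\le n\delta\qquad\text{for all }\delta\ge\delta_n\text{ and all }x_1^{2n},\tag{9}$$

*we have*

$$\mathbf E\|\hat q_{n,t}-q_t\|_t^2\le c_3T\Big(\delta_n+\frac{1+\log|\mathcal P_n|}n+\max_{t\le s<T}\inf_{h\in\mathcal H_p}\big(pen_p^2(h)+\|h-q_s\|_s^2\big)\Big).$$

**Proof.** For each $s$, $p$ and $l\in\mathbb N$ choose a maximal subset of $\mathcal H_{p,l/n}$ whose elements have mutual distance at least $2\sqrt{l/n}$. The distance is the empirical $L_2$ distance on the first $n$ paths at date $s$. Discard the subset if it has more than $e^l$ elements. Otherwise put its elements into $\mathcal F_s$ with code length $2l+\log|\mathcal P_n|$, keeping the shortest length in case of repetitions. Then $\sum e^{-\ell_s}\le1$.

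Let $p$ and $\delta_n$ satisfy (9). Fix $h\in\mathcal H_p$, let $\tilde h$ be its truncation, and let $l=\lceil n\max\{\delta_n,pen_p^2(h)\}\rceil$. Applying (9) with each design point repeated twice shows that the subset for $(s,p,l)$ is not discarded. By maximality it contains some $g_s$ within empirical distance $2\sqrt{l/n}$ of $\tilde h$.

Theorem 11.2 of Györfi et al. (2002) states that, for i.i.d. design points and a class $\mathcal F$ bounded by one in absolute value, the population and empirical $L_2$ norms satisfy

$$\mathbf P\{\exists f\in\mathcal F:\|f\|>2\|f\|_{\rm emp}+\epsilon\}\le3\,\mathbf E\mathcal N_2\big(\tfrac{\sqrt2}{24}\epsilon,\mathcal F,X_1^{2n}\big)\,e^{-n\epsilon^2/288}.$$

For $\mathcal F=\mathcal H_{p,l/n}-\tilde h$ and $\epsilon^2=288(l+y)/n$ with $y>0$, the right side is at most $3e^{-y}$. Hence $\mathbf E\|g_s-\tilde h\|_s^2\le c_4l/n$. Moreover $\|\tilde h-q_s\|_s\le\|h-q_s\|_s$.

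Condition on the first $n$ paths and apply Corollary 1 to the other $n$ paths, with $\sigma=1$, $J=1$, $M=T$ and $a=0$. Taking expectations gives the assertion. □

By Theorem 2 b) and c), applied with the union of the classes over the dates, the factor $T$ is needed both in front of $\delta_n$ and in front of the approximation error.

### 3.4 Application to smooth continuation values

**Corollary 3.** *Assume (3) and $X_s\in[-A,A]^d$ for all $s$. For suitable sets $\mathcal G_k$ the following bounds hold, with $c$ depending only on $A$, $C$, $d$ and $p$.*

*a) Suppose that all $q_s$ lie in the ball of radius $C$ of the Hölder space of order $p>0$, or of the $L_2$ Sobolev space of integer order $p>d/2$, on the cube. Then*

$$\mathbf E\|\hat q_{n,t}-q_t\|_t^2\le cJ^2(M/n)^{2p/(2p+d)}.$$

*b) Suppose that $q_s(x)=\int e^{i\nu^Tx}Q_s(\nu)\,d\nu$ on the cube, with $\int\|\nu\|\,|Q_s(\nu)|\,d\nu\le C$ for all $s$. Then*

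$$\mathbf E\|\hat q_{n,t}-q_t\|_t^2\le cJ^2\log(2n)\sqrt{M/n}.$$

**Proof.** In Corollary 1 take for $\mathcal F_s$ an $a$-cover of the class in the supremum norm, truncated to $[0,1]$, with constant code length. We may assume $a\le1$ below, since otherwise the bounds are trivial.

a) The logarithm of the covering number is at most $ca^{-d/p}$ (Kolmogorov and Tikhomirov (1959), Birman and Solomjak (1967)). Take $a=(M/n)^{p/(2p+d)}$.

b) We use the sampling argument of Barron (1993). Up to a factor in $[0,C]$, the function $q_s-q_s(0)$ is a probability mixture of the units

$$x\mapsto\frac{\cos(r\,u^Tx+\alpha)-\cos\alpha}r=-\int_0^{u^Tx}\sin(ry+\alpha)\,dy\qquad(r>0,\ \|u\|=1).$$

The units are 1-Lipschitz and uniformly bounded on the cube. By Hoeffding's inequality on a grid of mesh $a$, some average of $ca^{-2}\log(2/a)$ units is uniformly within $ca$ of the mixture.

Units with $r>2/a$ are bounded by $a$, and the units are uniformly Lipschitz in $(r,u,\alpha)$. So the units have an $a$-cover of size $(2/a)^c$. After discretizing $q_s(0)$ and the factor and rescaling $a$, the logarithm of the covering number of the class is at most $ca^{-2}\log^2(2/a)$. Take $a^2=\log(2n)\sqrt{M/n}$. □

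Already for fixed $T$, these rates contain fewer logarithmic factors than Corollaries 2, 3 and 5 of Kohler and Krzyżak (2009).

### 3.5 Remarks

**Remark 1.** If $X_0=x_0$, then $\hat V_0=\max\{f_0(x_0),\hat q_{n,0}(x_0)\}$ satisfies $|\hat V_0-V_0|\le\|\hat q_{n,0}-q_0\|_0$. All the upper bounds therefore apply to the price.

**Remark 2.** Condition (9) is global and concerns one scale, whereas (2) is proved under a local entropy integral condition. We do not claim that either condition implies the other. However, (2) can always be retained.

To see this, compute the estimates $\tilde q_s$ of Kohler and Krzyżak from independent paths and truncate them to $[0,1]$. Replace $\mathcal G_k$ by $\mathcal G_{k-1}\cup\{\tilde q\}$, where $\mathcal G_0=\emptyset$. This preserves (5), and it preserves (8) up to a factor two. Now use (17) below with $\gamma^*=(\tilde q,1)$, $a=0$ and $y=\log n$. By Chernoff's bound, the term $B_n$ there is at most $2\sum_{s\ge t}\|\tilde q_s-q_s\|_s^2+T\log(n)/n$ with probability at least $1-1/n$. Their hypotheses include $n\delta_n/\log n\to\infty$, so under these hypotheses $\hat q_{n,t}$ satisfies (2) as well.

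**Remark 3.** The results concern the number of paths. Problem (7) is finite, but we know no efficient algorithm for it, and we report no simulations. Two logarithmic questions remain open when $J$ is large. For the product classes of Corollary 1, the best factor lies between $J$ and $J^2$, by Theorem 2 b). We also do not know whether $J^2$ is needed in front of $a^2$.

## 4 Application to discretized diffusions

Let the maturity be one, let $X_0=x_0$, and let

$$X_{s+1}=X_s+\frac{\mu_s(X_s)}T+\frac{\Sigma_s(X_s)\,G_s}{\sqrt T}\tag{10}$$

with independent standard normal vectors $G_s$. Assume that $\mu_s$ and $\Sigma_s$ are bounded by $B$ and $B$-Lipschitz, in the Euclidean and the Frobenius norm respectively. Assume that the payoffs $0\le f_s\le1$ are $\Lambda$-Lipschitz.

In logarithmic coordinates, (10) contains the multivariate Black–Scholes model exactly. The admissible payoffs include basket puts and the strangle spread in Section 4 of Kohler and Krzyżak (2009).

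**Corollary 4.** *In this model (3) holds with a $\sigma$ for which $J\le1+\log_2T$ and $M\le c$. Hence Corollary 1 holds with $J^2M\le c\log^2(2T)$. Without any further assumption, suitable sets $\mathcal G_k$ give*

$$\mathbf E\|\hat q_{n,t}-q_t\|_t^2\le c\log^2(2T)\Big(\frac{\log^{d/2}(2nT)}n\Big)^{2/(d+2)}.$$

*Here $c$ depends only on $B$, $\Lambda$ and $d$.*

**Proof.** Start one step of (10) from $x$ and from $x'$ with the same $G_s$. The mean squared distance after the step is at most $((1+B/T)^2+B^2/T)\|x-x'\|^2$. By (1), all $q_s$ and $v_s$ are therefore Lipschitz with constant $\Lambda'=\Lambda e^{B+B^2/2}$.

A $K$-Lipschitz function $F$ of a standard normal vector satisfies $\mathbf Ee^{\lambda(F-\mathbf EF)}\le e^{\lambda^2K^2/2}$ (Boucheron, Lugosi and Massart (2013), Theorem 5.5). So (3) holds with $\sigma^2=\min\{1,\max\{1,(\Lambda'B)^2\}/T\}$. This gives the bounds on $J$ and $M$.

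Each coordinate of the martingale part of $X_s$ is sub-Gaussian with variance factor $B^2$. With $A=1+B+B\sqrt{2\log(2dnT)}$ we get $\mathbf P\{\|X_s-x_0\|_\infty>A\}\le1/(nT)$. On this cube the $[0,1]$-valued $\Lambda'$-Lipschitz functions have a uniform $a$-cover of size at most $\exp(c(A/a)^d)$ for $a\le1$. With this cover, the sum in Corollary 1 is at most $1/n$. Take $a=(A^d/n)^{1/(d+2)}$. If this exceeds one, the assertion is trivial. □

In particular, the rate changes only by logarithmic factors when $T$ grows like any power of $n$.

## 5 Proofs

### 5.1 A deterministic lemma

Outside the points $0$ and $w_{\pi(s)}$ we have

$$\Phi_s'(w)=(|w|+b)\big(\operatorname{sgn}w+\theta_s\operatorname{sgn}(w-w_{\pi(s)})\big).$$

This function has slope at least $1-\theta_s\ge1/2$, and it jumps upwards at the exceptional points. Hence $\Phi_s(w)-w^2/4$ is convex. So the minimizer in (6) is unique, $z_s$ is a subgradient of $\Phi_s$ at $w_s$, and

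$$(w-w_s)z_s\le\Phi_s(w)-\Phi_s(w_s)-\tfrac14(w-w_s)^2\qquad(w\in\mathbb R),\tag{11}$$

$$|w_s|\le2|z_s|,\qquad|z_s|\le\tfrac32(|w_s|+b).\tag{12}$$

Put $\rho_s=|\phi(w_s)-\phi(w_{\pi(s)})|$, which is zero for $s<t$. We also use the elementary inequality

$$|\phi(x)-\phi(y)|\ge\max\big\{\tfrac14(x-y)^2,\ \tfrac12|x^2-y^2|,\ b|x-y|\big\}.\tag{13}$$

**Lemma 1.** *Let $e_t,\dots,e_{T-1}$ be real numbers. Let $D_s$ lie between $0$ and $e_s$ for $t\le s<T$, and let $D_T=0$. Let $0\le a\le b/(8J)$ and $r_s=(|e_s-z_s|-a)_+$. Then*

$$\sum_{s=t}^{T-1}w_s(D_{s+1}-e_s)\le-\frac18w_t^2-\frac1{4J}\sum_{s=t}^{T-1}\rho_s+2\sum_{s=t}^{T-1}r_s^2.$$

**Proof.** Since $w_{t-1}=0$ and $D_T=0$, the left side equals $\sum_{s=t}^{T-1}(w_{s-1}D_s-w_se_s)$. As $D_s$ lies between $0$ and $e_s$, there is $w_s'\in\{0,w_{s-1}\}$ with $w_{s-1}D_s\le w_s'e_s$. Using (11), $|e_s-z_s|\le a+r_s$ and $|x|r_s\le x^2/8+2r_s^2$, we obtain

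$$w_{s-1}D_s-w_se_s\le\Phi_s(w_s')+a|w_s'-w_s|-\Phi_s(w_s)-\tfrac18(w_s'-w_s)^2+2r_s^2.$$

In the first two terms on the right we may replace $w_s'$ by $w_{s-1}$. Indeed, the triangle inequality gives

$$\Phi_s(0)=\theta_s|\phi(w_{\pi(s)})|\le\Phi_s(w_{s-1})-\tfrac12|\phi(w_{s-1})|\le\Phi_s(w_{s-1})-a|w_{s-1}|,$$

and therefore $\Phi_s(0)+a|w_s|\le\Phi_s(w_{s-1})+a|w_{s-1}-w_s|$.

Now sum over $s$. We keep the negative square only for $s=t$, where $w_t'=0$. The terms $|\phi(w_{s-1})|-|\phi(w_s)|$ telescope to a nonpositive number. With $\kappa_s=|\phi(w_{s-1})-\phi(w_{\pi(s)})|$ we get

$$\sum_sw_s(D_{s+1}-e_s)\le-\tfrac18w_t^2+\sum_s\theta_s(\kappa_s-\rho_s)+a\sum_s|w_{s-1}-w_s|+2\sum_sr_s^2.\tag{14}$$

For $s\ge1$ let $C(s)=\{s-h_i:j(s)<i\le J\}$, and let $C(0)=\emptyset$. The date $s-h_i\in C(s)$ has level $i$ and parent $s-h_{i-1}$. So for $s\ge1$, the passage from $s-1$ to $\pi(s)$ through successive parents starts its steps exactly at the dates in $C(s)$. Since also $\kappa_0=0$,

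$$\kappa_s\le\sum_{u\in C(s)}\rho_u\qquad\text{for all }s.$$

The sets $C(s)$ are disjoint, because $u\in C(s)$ implies $s=u+h_{j(u)}$. For $u\in C(s)$ we have $\theta_s\le\theta_u-1/(2J)$. Moreover $\theta_u-1/(2J)\ge0$ for every $u$. Consequently

$$\sum_s\theta_s(\kappa_s-\rho_s)\le-\frac1{2J}\sum_s\rho_s.$$

By (13) and the same disjointness,

$$a\sum_s|w_{s-1}-w_s|\le\frac ab\sum_s(\kappa_s+\rho_s)\le\frac{2a}b\sum_s\rho_s\le\frac1{4J}\sum_s\rho_s.$$

Inserting both bounds into (14) proves the lemma. □

### 5.2 Results for the martingale part

Let $b>0$ be fixed, and let each $z_s$ be a fixed function of $X_s$ with $|z_s|\le1/2$. Then $w_s$ is a function of $X_0,\dots,X_s$, and $|w_s|\le1$ by (12). By the Markov property, the $\xi_s$ are martingale differences and (3) holds conditionally on $X_0,\dots,X_s$.

Put $w_s^{(0)}=0$. For $j\ge1$ put $w_s^{(j)}=w_u$, where $u$ is the largest element of $\mathcal S_j$ not exceeding $s$. Define

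$$R_j=\sum_{s:\,j(s)=j}\rho_s,\qquad W_j=\sum_{s=0}^{T-1}\big(w_s^{(j)}-w_s^{(j-1)}\big)\xi_s-\frac{R_j}{4J}.$$

Since $w_s^{(J)}=w_s$,

$$\sum_{j=1}^JW_j=\sum_sw_s\xi_s-\frac1{4J}\sum_s\rho_s.\tag{15}$$

The parent of a date in $\mathcal S_j$ is either in $\mathcal S_j$ or negative. Therefore *$W_j$ depends on the sequence $z$ only through $(z_s)_{s\in\mathcal S_j}$.*

**Lemma 2.** *With $\lambda_j=2^{j-1}/(16J)$ we have $\mathbf Ee^{\lambda_jW_j}\le1$ for $j=1,\dots,J$.*

**Proof.** First let $j\ge2$ and $y_s=w_s^{(j)}-w_s^{(j-1)}$. Either $y_s=0$, or $y_s=w_u-w_{\pi(u)}$ for a date $u$ of level $j$ with $u\le s<u+h_j$. By (13), $\sum_sy_s^2\le4h_jR_j$. Since $\sigma^2h_j\le2^{1-j}$,

$$\frac{\lambda_j^2\sigma^2}2\sum_sy_s^2\le\frac{\lambda_jR_j}{8J}.$$

Hence $\lambda_jW_j\le\sum_s(\lambda_jy_s\xi_s-\lambda_j^2\sigma^2y_s^2/2)$. The claim follows from (3) by successive conditioning.

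For $j=1$ we use instead that the value process is a bounded supermartingale. Put $y_s=w_s^{(1)}$, $y_{-1}=0$ and $\Gamma_s=(1-v_s(X_s))^2\in[0,1]$. As $q_s\le v_s\le1$,

$$\Gamma_{s+1}-\Gamma_s\ge(1-q_s(X_s)-\xi_s)^2-(1-q_s(X_s))^2=\xi_s^2-2(1-q_s(X_s))\xi_s.$$

Summation by parts and (13) give

$$\sum_sy_s^2(\Gamma_{s+1}-\Gamma_s)=\sum_s(y_s^2-y_{s-1}^2)(\Gamma_T-\Gamma_s)\le\sum_{u\in\mathcal S_1}|w_u^2-w_{\pi(u)}^2|\le2R_1.$$

Because $1/(4J)=4\lambda_1$, these two inequalities imply

$$W_1\le\sum_s(\tilde y_s\xi_s-2\lambda_1y_s^2\xi_s^2),\qquad\tilde y_s=y_s+4\lambda_1y_s^2(1-q_s(X_s)).$$

Here $|\tilde y_s|\le\frac54|y_s|$. So $x_s=\lambda_1\tilde y_s\xi_s$ satisfies $|x_s|\le1/2$ and $x_s^2\le2\lambda_1^2y_s^2\xi_s^2$. From $e^{x-x^2}\le1+x$ for $x\ge-1/2$ we get $e^{\lambda_1W_1}\le\prod_s(1+x_s)$. The product has expectation one, since the $x_s$ are martingale differences. □

### 5.3 Proof of Theorem 1

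Fix $k_0\ge1$, $g^*\in\mathcal G_{k_0}$ and $a\ge0$. Put $k^*=\max\{k_0,\lceil64na^2\rceil\}$, so that

$$64J^2a^2\le pen^2(k^*)\le J^2(k_0/n+64a^2).$$

If $k^*>n$ there is nothing to prove, because the error is at most one. Otherwise $\gamma^*=(g^*,k^*)$ is a candidate. Set

$$r_s=(|g_s^*-q_s|(X_s)-a)_+,\qquad B_n=\mathbf P_n\sum_{s=t}^{T-1}r_s^2.$$

Let $y>0$. For a candidate $\gamma=(g,k)$, the symbols $w_s$, $\rho_s$ and $W_j$ refer to the pair $(\gamma,\gamma^*)$. The proof has four steps.

*Step 1: the martingale part.* For fixed $k$ and $j$, at most $\exp(2^{j-1}k)$ different variables $W_j$ arise as $g$ runs through $\mathcal G_k$, by (5). For each of them, Lemma 2, the independence of the paths and Markov's inequality give

$$\mathbf P\Big\{\mathbf P_nW_j>\frac{16J(3k+y)}n\Big\}\le\exp(-2^{j-1}(3k+y)).$$

The union of all these events has probability at most

$$e^{-y}\sum_{j,k\ge1}e^{-2^jk}\le e^{-y}\sum_{j,k\ge1}e^{-j-k}\le e^{-y}/2.$$

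Outside this union, (15) shows that all candidates satisfy

$$\mathbf P_n\Big(\sum_sw_s\xi_s-\frac1{4J}\sum_s\rho_s\Big)\le48\,pen^2(k)+16\,pen^2(y).$$

*Step 2: the norm at date $t$.* A random variable $F$ with values in $[0,1]$ satisfies $\mathbf Ee^{-F}\le1-\mathbf EF/2\le e^{-\mathbf EF/2}$. Hence $\mathbf P\{\mathbf P_nF<\mathbf EF/2-x/n\}\le e^{-x}$. Apply this with $F=(g_t-g_t^*)^2(X_t)$ and $x=J(3k+y)$. By the second part of (5), with probability at least $1-e^{-y}/2$ all candidates satisfy

$$\mathbf P_n(g_t-g_t^*)^2(X_t)\ge\tfrac12\|g_t-g_t^*\|_t^2-3\,pen^2(k)-pen^2(y).$$

*Step 3: comparison with $\gamma^*$.* Let $\bar g=(g+g^*)/2$. On each path put

$$e_s=(\bar g_s-q_s)(X_s),\qquad D_s=(\max\{f_s,\bar g_s\}-v_s)(X_s).$$

Then $D_s$ lies between $0$ and $e_s$, and $D_T=0$. Furthermore $e_s-z_s=(g_s^*-q_s)(X_s)$ and $b\ge8Ja$. So Lemma 1 applies with the $r_s$ defined above. We have

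$$\bar g_s(X_s)-\max\{f_{s+1},\bar g_{s+1}\}(X_{s+1})=-\xi_s-(D_{s+1}-e_s).$$

The first term of $\Delta(\gamma,\gamma^*)$ is therefore at least

$$\tfrac18\mathbf P_nw_t^2-\mathbf P_n\Big(\sum_sw_s\xi_s-\frac1{4J}\sum_s\rho_s\Big)-2B_n.$$

By (12), $(g_t-g_t^*)^2(X_t)\le18(w_t^2+b^2)$, where $b^2=pen^2(k)+pen^2(k^*)$. Insert this and the results of Steps 1 and 2. The coefficient of $pen^2(k)$ adds up to $48+\frac18+\frac3{144}<49$, so the penalty absorbs it. Thus, with probability at least $1-e^{-y}$, all candidates satisfy

$$\Delta(\gamma,\gamma^*)\ge\frac{\|g_t-g_t^*\|_t^2}{288}-E,\qquad E=50\,pen^2(k^*)+17\,pen^2(y)+2B_n.\tag{16}$$

*Step 4: conclusion.* On the event (16), antisymmetry gives $\max_\gamma\Delta(\gamma^*,\gamma)\le E$. By (7), $\Delta(\hat\gamma,\gamma^*)\le E$. Using (16) for $\hat\gamma$, we find that with probability at least $1-e^{-y}$

$$\|\hat q_{n,t}-g_t^*\|_t^2\le576\big(50\,pen^2(k^*)+17J^2y/n+2B_n\big).\tag{17}$$

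Integration over $y$ yields

$$\mathbf E\|\hat q_{n,t}-g_t^*\|_t^2\le576\big(67\,pen^2(k^*)+2\,\mathbf EB_n\big).$$

Finally $\|g_t^*-q_t\|_t^2\le2a^2+2\,\mathbf EB_n$, and $\mathbf EB_n$ is the sum in (8). The triangle inequality completes the proof. □

### 5.4 Proof of Theorem 2

We use Le Cam's comparison of one law with a mixture (cf. Chapter 2 of Tsybakov (2009)). Suppose that $q_0(x_0)=1/2$ under $\mathbf P_0$, and that $q_0(x_0)\ge1/2+\delta$ under each of finitely many laws $\mathbf P_\vartheta$. Let $L_\vartheta=d\mathbf P_\vartheta/d\mathbf P_0$ be the likelihood ratio of one path. Then the minimax risk is at least

$$\frac{\delta^2}8\Big(1-\frac12\sqrt{K_n-1}\Big),\qquad K_n=\mathbf E_{\vartheta,\vartheta'}\big(\mathbf E_0L_\vartheta L_{\vartheta'}\big)^n,\tag{18}$$

where $\vartheta$ and $\vartheta'$ are independent and uniformly distributed.

*Step 1: the models.* Let $m=\lfloor(T-1)/2^J\rfloor$ and $T'=m2^J$. Since $T>2/\sigma^2\ge2^J$, we have $1\le m\le T\sigma^2$ and $T'\ge T/2$. Divide $\{1,\dots,T'\}$ into $m$ consecutive *blocks* of length $2^J$. Let $\mathcal B$ consist of the blocks and of all intervals of length at least two obtained from them by repeated halving. Then $|\mathcal B|<T$. The left and right halves of $B\in\mathcal B$ are denoted by $B^-$ and $B^+$.

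Let $I$ be a uniformly chosen block. Let $\omega_B$, $B\in\mathcal B$, be uniform on $\{-1,1\}^N$, where $N\ge T^2$. All these variables are independent. For a parameter $\vartheta\in\{1,\dots,N\}^{\mathcal B}$ let $\zeta_B$ be coordinate $\vartheta_B$ of $\omega_B$.

Starting from $I$, pass from $B$ to $B^+$ if $\zeta_B=1$, and to $B^-$ otherwise. This ends at a date $U$ which is uniform on $\{1,\dots,T'\}$. Put

$$\beta_s=\sum_{B:\,s\in B^-}\frac{\zeta_B\,1\{U\in B\}}{|B^-|},\qquad\text{so that }|\beta_s|\le2.$$

Let $\eta=1/(2\lceil2/\sigma\rceil)\in[\sigma/6,\sigma/4]$. The payoff process starts at $Y_0=1/2$. Put $\chi_s=1\{s\in I,\ 0<Y_s<1\}$. If $\chi_s=0$, let $Y_{s+1}=Y_s$. Otherwise let

$$Y_{s+1}=Y_s\pm\eta\quad\text{with probabilities}\quad(1\pm\epsilon\beta_s/\eta)/2 .$$

For small $\epsilon>0$ this defines $\mathbf P_\vartheta$, and $\epsilon=0$ defines $\mathbf P_0$.

The state $X_0$ is constant. For $s\ge1$, $X_s$ is a real number which encodes $I$, $Y_0,\dots,Y_s$, and all $\omega_B$ with $\min B\le s$. Let $f_s(X_s)=Y_s$. The process is Markov, $\beta_s$ is a function of $X_s$, and $U$ is a stopping time.

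Under $\mathbf P_0$ the payoff is a martingale, so $q_0(x_0)=1/2$. In all models $0\le v_s(X_s)-Y_s\le2\epsilon T$. Given $X_s$, the variable $\xi_s$ therefore ranges over an interval of length at most $2\eta+2\epsilon T$. By Hoeffding's lemma, (3) holds for small $\epsilon$.

The sample space is finite. The $O$-terms below refer to $\epsilon\to0$ with $T$, $\sigma$ and $N$ fixed.

*Step 2: separation of the prices.* Under $\mathbf P_0$ and given $I$, the process $Y$ is independent of the $\omega_B$. For $1\le s\le T'$, Kolmogorov's inequality gives

$$\alpha_s:=\mathbf P_0\{\chi_s=1\mid s\in I\}\ge1-4\cdot2^J\eta^2\ge1/2.$$

For $s\in B^-$,

$$\mathbf E_0\,\zeta_B1\{U\in B,\ U>s\}=\mathbf P\{U\in B^+\}-\mathbf P\{U\in B^-,\,U>s\}=\mathbf P\{U\in B^-,\,U\le s\}.$$

The average of the right side over $s\in B^-$ is at least $|B|/(4T')$. Since $\sum_B|B|=JT'$, we obtain $\mathbf E_0\sum_{s<U}\beta_s\chi_s\ge J/8$. So under $\mathbf P_\vartheta$, for small $\epsilon$,

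$$q_0(x_0)\ge\mathbf E_\vartheta Y_U=\frac12+\epsilon\,\mathbf E_0\sum_{s<U}\beta_s\chi_s+O(\epsilon^2)\ge\frac12+\frac{\epsilon J}9.$$

*Step 3: the likelihood ratios.* We have $L_\vartheta=\prod_s(1+\epsilon\beta_s(Y_{s+1}-Y_s)/\eta^2)$. Let primes refer to $\vartheta'$. By orthogonality of martingale differences,

$$\mathbf E_0L_\vartheta L_{\vartheta'}=1+\mathbf E_0(L_\vartheta-1)(L_{\vartheta'}-1)=1+\frac{\epsilon^2}{\eta^2}\sum_{s=1}^{T'}\alpha_s\mathbf E_0\beta_s\beta_s'+O(\epsilon^3).$$

Expand $\beta_s\beta_s'$ as a sum over pairs $B,B'$, which are necessarily nested. The event $\{U\in B\}$ depends only on $I$ and on the vectors belonging to intervals that strictly contain $B$. If $B\ne B'$, the sign of the smaller interval is thus independent of the other factors, and the term has mean zero.

The terms with $B=B'$, summed over $s\in B^-$, contribute at most

$$1\{\vartheta_B=\vartheta_B'\}\,\frac{\mathbf P\{U\in B\}}{|B^-|}=\frac2{T'}\,1\{\vartheta_B=\vartheta_B'\}.$$

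Let $\nu$ be the number of $B$ with $\vartheta_B=\vartheta_B'$, and choose $\epsilon^2=\eta^2T'\log(N)/(4n)$. Then

$$\limsup_{n\to\infty}K_n\le\mathbf EN^{\nu/2}=\Big(1+\frac{\sqrt N-1}N\Big)^{|\mathcal B|}\le e^{T/\sqrt N}\le e.$$

By (18), for large $n$ the minimax risk is at least

$$c_5J^2\sigma^2T'\,\frac{\log N}n.\tag{19}$$

*Step 4: proof of a) and b).* We claim that for $s\ge1$, $q_s(X_s)$ is a function of $I$, $Y_s$ and the signs $\zeta_B$ with $\{s,s+1\}\subseteq B$, and that this function does not depend on $\vartheta$. This follows by backward induction. The drift $\beta_s$ depends only on $I$ and these signs. An interval containing $s+1$ either contains $s$ as well, or it begins at $s+1$, and then its sign is uniform and independent of the past. In the same way, $q_0(x_0)$ does not depend on $\vartheta$.

Including $\mathbf P_0$, at most $N^J+1\le N^{2J}$ functions $q_s$ therefore occur at any one date. If $s\in\mathcal S_j$, an interval containing $s$ and $s+1$ is longer than $h_j$. There are $m(2^j-1)$ intervals longer than $h_j$. So the sequences $(q_s)$ have at most $N^{m2^j}$ restrictions to $\mathcal S_j$.

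For a) take $N=\lfloor e^{k/(2m)}\rfloor\ge T^2$. Then (5) holds and $\log N\ge k/(4m)$. Since $\sigma^2T'\ge m$, (19) gives the assertion.

For b) take $N=\lfloor e^{H/(2J)}\rfloor\ge T^2$. Then $N^{2J}\le e^H$ and $\log N\ge H/(4J)$. Since $T'\ge T/2$, (19) again gives the assertion.

*Step 5: proof of c).* Use the same construction with blocks of length two, $m=\lfloor(T-1)/2\rfloor\ge T/4$, and $\epsilon=a\le\eta$. Now $\beta_s=\zeta_I$ for $s=\min I$, and $\beta_s=0$ otherwise. Under $\mathbf P_\vartheta$, for $s<T$,

$$q_s(X_s)=\begin{cases}1/2+a/2,&s<\min I,\\ 1/2+a\zeta_I,&s=\min I,\\ Y_s,&s>\min I.\end{cases}$$

Given $X_s$, the range of $\xi_s$ has length at most $2\eta$, so (3) holds.

Let the first sequence be the continuation values under $\mathbf P_0$. Let the second be given by the display, with $1/2$ in the middle line. It does not depend on $\vartheta$. At each date it differs from $q_s$ by at most $a$, and only with probability at most $1/m\le4/T$.

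Finally, $\mathbf E_0L_\vartheta L_{\vartheta'}=1+a^2\nu/(\eta^2m)$. This is at most two, and it equals one except with probability at most $m/N$. For $N\ge2^nm$ we get $K_n\le2$, and (18) with $\delta=a/2$ proves c). □
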